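\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\sd}{\sigma^2_{\DB}}
\newcommand{\ssl}{\sigma^2_{\SB}}
\newcommand{\ab}{\overline\alpha}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Sharp comparison of blocks estimators:\\ necessity of the PoT framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
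\maketitle

\begin{abstract}
We compare disjoint and sliding blocks estimators of the probability of an arbitrary event in a block of a strongly mixing time series. For cluster functionals in the Peak-over-Threshold framework the two estimators are known to be asymptotically equivalent. We prove a converse. Equivalence forces the event to be rare and, for Markov chains, to coincide asymptotically with a threshold exceedance by a statistic of a short window. We also determine the smallest possible effect of sliding. Among all events of probability $p\le1/2$, exceedances of block maxima have the largest limiting sliding blocks variance. When $p\to0$, the two asymptotic variances differ by at least $(1/6+o(1))p^2$, and the constant is sharp. Neither regular variation nor anticlustering is assumed.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $\bX=\{X_j,j\in\Z\}$ be a stationary time series with values in a measurable space $\mathsf E$, and write $\bX_{i,j}=(X_i,\ldots,X_j)$. Given a block size $r=r_n\to\infty$ and a measurable functional $H=H_n:\mathsf E^r\to\R$, put
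\[
\eta_t=H(\bX_{t+1,t+r})\;,\qquad t\in\Z\;.
\]
With $n=mr$ and $m=m_n\to\infty$, the disjoint and the sliding blocks estimators of $\esp[\eta_0]$ are
\[
\DB=\frac1m\sum_{j=0}^{m-1}\eta_{jr}\;,\qquad \SB=\frac1n\sum_{t=0}^{n-1}\eta_t\;.
\]
We allow $\SB$ to use $r-1$ additional observations, which removes boundary terms. Our main interest is in indicators $H=\ind_{A_n}$, where the target is $p_n=\pr(\bX_{1,r}\in A_n)$.

Sliding never increases the asymptotic variance; see \cite{ZVB,DN}. Whether it decreases the variance has been studied in two settings. In the block maxima framework the decrease is strict for many estimators \cite{RSF,BS,ZVB}; see also \cite{BSt}. In the Peak-over-Threshold (PoT) framework, $\bX$ is regularly varying, a cluster functional is applied to $u_n^{-1}\bX_{1,r}$, and $r_nw_n\to0$, where $w_n=\pr(|X_0|>u_n)$. Here the two asymptotic variances agree \cite{DN,CiK}.

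Chen and Kulik \cite{CK} account for this agreement by expanding $\DB-\SB$ in terms of internal and boundary clusters. Their expansion starts from a cluster functional and from anticlustering conditions. It shows that this structure is sufficient for equivalence, but does not say how much of it is needed. Similarly, the strict inequalities for block maxima come from explicit covariance formulas, which are not available for a general event.

\paragraph{The goal of the paper.} We let $A_n$ be arbitrary and answer three questions.
\begin{itemize}
\item \emph{When are the estimators equivalent?} We give a necessary and sufficient condition. For Markov chains it says that $p_n\to0$ and that, up to an error $o(p_n)$, the event is of the form $\{\max_t g_n(\bX_{t+1,t+d_n})>1\}$ with $d_n=o(r_n)$. Thus the PoT structure is a consequence of equivalence.
\item \emph{How close can they be for a rare event?} The asymptotic variances differ by at least $(1/6+o(1))p_n^2$. There is no distinction between small and large blocks in this bound.
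\item \emph{How large can the sliding blocks variance be if the event is not rare?} The formula found by Robert, Segers and Ferro \cite{RSF} for block maxima is an upper bound for every event with the same probability $p\le1/2$. For independent data the comparison holds in finite samples.
\end{itemize}

\subsection{Probabilistic tools for the comparison}
\paragraph{Switches.} A general event has no exceedance times. We work instead with the changes of value, or switches, of the $0$--$1$ sequence $\eta$. As in \cite{CK}, we classify configurations according to which of several consecutive blocks see the event. The variance gain is essentially the probability of two switches within one block length.

\paragraph{Two and three shifts.} If $\eta$ has a finite range of dependence, then switches that are far enough apart are independent, and two such switches force a third one between them. Interlacing two or three systems of disjoint blocks turns this observation into product inequalities for the probabilities $\pr(\eta_h=0\mid\eta_0=0)$. These inequalities suffice to maximize the variance for every block size. The case $r=2$ is a theorem of Gandolfi, Keane and de Valk \cite{GKV}, which extends work of Katz \cite{Katz}; see also \cite{dV}.

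\paragraph{Recovering the cluster.} If the estimators are equivalent, the cause of the event can be detected both when it enters the sliding block and when it leaves it. The Markov property then places it in the short overlap of these two blocks. The conclusion is similar in spirit to the theorem of Friedgut, Kalai and Naor \cite{FKN} on almost linear Boolean functions, which we do not use.

\subsection{Structure of the paper}
Section~\ref{sec:prel} gives the assumptions and recalls the closest known results. Section~\ref{sec:switch} expresses the gain through switches. The main results are in Section~\ref{sec:main}. The proofs are divided into three parts: finite range of dependence (Section~\ref{sec:I}), passage to the limit for mixing series (Section~\ref{sec:II}) and rare events (Section~\ref{sec:III}).

\subsection{What is missing?}
The criterion for equivalence holds under mixing alone, but the representation as an exceedance is proved only for Markov chains. For events of fixed probability, the sharp bound concerns the sliding blocks variance. It gives the sharp bound for the gain when adjacent disjoint blocks are asymptotically uncorrelated. For unbounded functionals we have only a qualitative result. Finally, we do not consider data dependent thresholds.

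\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
We usually drop the index $n$. Let $\gamma(h)=\cov(\eta_0,\eta_h)$. The asymptotic variances and the \emph{gain} from sliding are
\begin{equation}\label{eq:variances}
\sd=\sum_{j\in\Z}\gamma(jr)\;,\qquad \ssl=\frac1r\sum_{h\in\Z}\gamma(h)\;,\qquad G=\sd-\ssl\;.
\end{equation}
If $0\le H\le1$, we write $p=\esp[\eta_0]$ and $q=1-p$. Replacing $H$ by $1-H$ does not change \eqref{eq:variances}, so it is no restriction to take $p\le1/2$. The \emph{long-run variance} of a stationary sequence is the sum of its autocovariances over all lags in $\Z$. Define
\begin{equation}\label{eq:v}
v(p)=2\int_0^1(q^{1+x}-q^2)\,dx=2q\left(\frac{p}{\log(1/q)}-q\right)\;.
\end{equation}
Since $x\mapsto q^x$ is strictly convex, $v(p)<pq$.

\subsection{Dependence assumptions}
A sequence $\eta$ is $(r-1)$-dependent if $\{\eta_j,j\le t\}$ and $\{\eta_j,j\ge t+r\}$ are independent for each $t$. This is the case when $\bX$ is i.i.d. In general, let
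\[
\alpha_j=\sup\{|\pr(U\cap V)-\pr(U)\pr(V)|:\ U\in\sigma(X_i,i\le0),\ V\in\sigma(X_i,i\ge j)\}\;.
\]
\textbf{We always assume that $\sum_j\alpha_j<\infty$.} Then $\ab(\ell):=\sum_{j\ge1}\alpha_{j\ell}$ decreases to $0$ as $\ell\to\infty$. If $0\le H\le1$, then
\begin{equation}\label{eq:cov}
|\gamma(r+j)|\le\alpha_j\;,\qquad j\ge1\;.
\end{equation}
For rare events, mixing has to be measured relative to $p_n$. We will assume that
\begin{equation}\label{eq:M}
\text{there are positive integers $\ell=\ell_n=o(r_n)$ such that }\ \ab(\ell_n)=o(p_n^2)\;.\tag{$\mathcal M$}
\end{equation}
This is automatic if $\liminf p_n>0$. It holds if $\alpha_j$ decays exponentially and $\log(1/p_n)=o(r_n)$. It also holds if $\alpha_j=O(j^{-\beta})$ with $\beta>1$ and $r_n^\beta p_n^2\to\infty$.

\subsection{Known results}
We recall two results for comparison. They are not needed in the proofs.

Let $\bX$ be real valued with extremal index $\theta>0$, let $A_n$ be the event that the block maximum exceeds $u_n$, and let $r_n\pr(X_0>u_n)\to\tau\in(0,\infty)$. Under a condition on maximal correlation coefficients, \cite[Proposition 3.1]{RSF} gives
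\[
m\var(\DB)\to pq\;,\qquad m\var(\SB)\to v(p)\;,\qquad q=1-p=e^{-\theta\tau}\;.
\]

Next, let $\eta$ be a stationary, $1$-dependent $0$--$1$ sequence with $\pr(\eta_0=0)=q\ge1/2$. By \cite{GKV}, $\pr(\eta_0=\eta_1=0)\le q^{3/2}$. There is one extremal law if $q>1/2$, and there are two if $q=1/2$.

\section{Shifted blocks and switches}\label{sec:switch}
\subsection{Shifted disjoint blocks}
The estimator $\SB$ is the average of the shifted estimators $\DB_h=m^{-1}\sum_{j=0}^{m-1}\eta_{jr+h}$, $0\le h<r$. Set
\[
C(h)=\sum_{j\in\Z}\gamma(jr+h)\;,\qquad \Gamma(h)=C(0)-C(h)\;.
\]
Then $2\Gamma(h)$ is the long-run variance of $\{\eta_{jr+h}-\eta_{jr},j\in\Z\}$. The inequality $G\ge0$ below is the known comparison of \cite{ZVB,DN}.

\begin{lemma}\label{lem:spectral}
For any stationary sequence $\eta$ with absolutely summable covariances and any integer $r\ge1$,
\[
G=\frac1r\sum_{h=0}^{r-1}\Gamma(h)\;,\qquad 0\le\Gamma(h)\le2G\quad\text{for all }h\;.
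\]
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:variances}. Let $f(x)=\sum_h\gamma(h)e^{ihx}\ge0$. We have $C(h)=r^{-1}\sum_{k=0}^{r-1}f(2\pi k/r)\cos(2\pi kh/r)$ and $\ssl=f(0)/r$. Hence
\[
\Gamma(h)=\frac1r\sum_{k=1}^{r-1}f(2\pi k/r)\{1-\cos(2\pi kh/r)\}\;,\qquad G=\frac1r\sum_{k=1}^{r-1}f(2\pi k/r)\;.\qedhere
\]
\end{proof}

The gain also measures the distance between the estimators.

\begin{lemma}\label{lem:finite}
Let $0\le H\le1$ and $\varepsilon=6p/m+2\ab(r)$. Then
\[
|m\var(\DB)-\sd|\le\varepsilon\;,\quad |m\var(\SB)-\ssl|\le\varepsilon\;,\quad |m\esp[(\DB-\SB)^2]-G|\le4\varepsilon\;.
\]
\end{lemma}
\begin{proof}
For $0\le h,h'<r$,
\[
|m\cov(\DB_h,\DB_{h'})-C(h-h')|\le\sum_j\min(1,|j|/m)\,|\gamma(jr+h-h')|\le\varepsilon\;.
\]
Here we used $|\gamma|\le p$ for $|j|\le2$ and \eqref{eq:cov} for $|j|\ge3$. The average of $C$ over a period is $\ssl$. This gives the first two bounds and $|m\cov(\DB,\SB)-\ssl|\le\varepsilon$. The third bound follows.
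\end{proof}

\subsection{Switches}
Let $\eta$ be a stationary $0$--$1$ sequence. For $h\ge0$ define
\[
s_h=\pr(\eta_0=0,\eta_h=1)=\pr(\eta_0=1,\eta_h=0)\;,\qquad \pi_h=\pr(\eta_0=\eta_h=1)=p-s_h\;.
\]
Thus $\gamma(h)=pq-s_h=\pi_h-p^2$. Since $2s_h=\pr(\eta_0\ne\eta_h)$,
\begin{equation}\label{eq:triangle}
|s_{a+b}-s_a|\le s_b\;.
\end{equation}
The probability of a \emph{double switch} is
\begin{equation}\label{eq:Delta}
\Delta(a,b):=\pr\big((\eta_0,\eta_a,\eta_{a+b})\in\{010,101\}\big)=s_a+s_b-s_{a+b}\;.
\end{equation}

\begin{lemma}\label{lem:gain}
Let $H$ be an indicator and $1\le\ell\le h\le r-\ell$. Then
\[
|\Gamma(h)-\Delta(h,r-h)-\gamma(r)|\le4\ab(\ell)\;.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cov}, $\Gamma(h)$ is within $4\ab(\ell)$ of $\gamma(0)+2\gamma(r)-\gamma(h)-\gamma(r-h)$. This expression equals $s_h+s_{r-h}-s_r+\gamma(r)$.
\end{proof}

\begin{example}\label{ex:max}
Let $\xi_j$ be i.i.d.\ $0$--$1$ variables with $\pr(\xi_j=0)=q^{1/r}$, and let
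\[
\eta_t^*=\max(\xi_{t+1},\ldots,\xi_{t+r})\;.
\]
This is the exceedance indicator of a block maximum of i.i.d.\ data. For $0\le h\le r$,
\[
\gamma(h)=q^{1+h/r}-q^2\;,\qquad \Gamma(h)=q(1-q^{h/r})(1-q^{1-h/r})\;.
\]
Let $r\to\infty$. If $p$ is fixed, then $\ssl\to v(p)$. If $p\to0$, then $G\sim p^2\int_0^1x(1-x)\,dx=p^2/6$.
\end{example}

\section{Comparison of the estimators}\label{sec:main}
The results of this section are organized as follows.
\begin{itemize}
\item Theorem~\ref{thm:equiv} characterizes the events for which the estimators are equivalent.
\item Theorems~\ref{thm:rare}, \ref{thm:fixed} and \ref{thm:finite} show that Example~\ref{ex:max} is the least favourable case for sliding blocks.
\item Theorem~\ref{thm:real} deals with real valued functionals.
\end{itemize}

\subsection{Equivalence and the PoT framework}
\begin{theorem}\label{thm:equiv}
Let $H_n=\ind_{A_n}$ with $0<p_n\le1/2$, and assume \eqref{eq:M}. The following statements are equivalent.
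\begin{itemize}
\item[{\rm(i)}] $G=o(p_n)$.
\item[{\rm(ii)}] $p_n\to0$ and
\[
\max_{0\le h\le r}\left|\pr(\eta_h=1\mid\eta_0=1)-\left(1-\frac hr\right)\right|\to0\;.
\]
\end{itemize}
They are implied by the next statement. If $\bX$ is a Markov chain, they are equivalent to it.
\begin{itemize}
\item[{\rm(iii)}] $p_n\to0$, and there are integers $d_n=o(r_n)$ and measurable $g_n:\mathsf E^{d_n}\to\R$ such that
\[
\pr\Big(\{\bX_{1,r}\in A_n\}\,\triangle\,\Big\{\max_{0\le t\le r-d_n}g_n(\bX_{t+1,t+d_n})>1\Big\}\Big)=o(p_n)\;.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rarity}, (i) implies $p_n\to0$. Proposition~\ref{prop:linear} then gives the equivalence of (i) and (ii). The two implications involving (iii) are Propositions~\ref{prop:suff} and \ref{prop:local}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:finite}, (i) says that $\sqrt{m/p_n}\,(\DB-\SB)\to0$ in $L^2$. It is also equivalent to $\ssl/\sd\to1$, because $\sd=O(p_n)$ always and $\sd\sim p_n$ under (ii).

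The state space is arbitrary. If $\bX$ is a function of a mixing Markov chain, the theorem can be applied to that chain, and $g_n$ is then a function of the hidden states.
\end{remark}

\begin{example}
Rarity alone does not give equivalence. Let $\bX$ be i.i.d.\ and $0<x<1$.
\begin{enumerate}
\item Let $A_n$ be the event that there are at least $k$ exceedances of $u_n$, with $r_nw_n\to0$. Then $\pr(\eta_{\lfloor xr\rfloor}=1\mid\eta_0=1)\to(1-x)^k$, and $\ssl/\sd\to2/(k+1)$.
\item Let $X_0$ be standard normal and let $A_n$ be the event that the block sum exceeds $a_n\sqrt r$, with $a_n\to\infty$. The same conditional probability tends to $0$, and so does $\ssl/\sd$.
\end{enumerate}
On the other hand, (iii) does not require the functional to vanish around zero. It applies to a large deviation of the block sum whenever that event agrees, up to $o(p_n)$, with a large deviation of the sum over some short window.
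\end{example}

\subsection{Rare events}
\begin{theorem}\label{thm:rare}
Let $H_n=\ind_{A_n}$ with $0<p_n\to0$, and assume \eqref{eq:M}. Then
\[
\liminf_{n\to\infty}\frac{\sd-\ssl}{p_n^2}\ge\frac16\;.
\]
The constant is attained by exceedances of block maxima of i.i.d.\ data.
\end{theorem}
\begin{proof}
It is enough to consider a subsequence along which $G/p^2$ is bounded. Along it, Proposition~\ref{prop:linear} gives $s_h=ph/r+o(p)$ uniformly in $0\le h\le r$. In particular, $s_\ell=o(p)$. Lemmas~\ref{lem:gain} and \ref{lem:decouple} now yield
\[
\Gamma(h)\ge s_hs_{r-h}-o(p^2)=p^2\,\frac hr\left(1-\frac hr\right)-o(p^2)\;,
\]
uniformly in $\ell\le h\le r-\ell$. Average over $h$, using $\Gamma\ge0$ for the other lags. Sharpness was shown in Example~\ref{ex:max}.
\end{proof}

\begin{remark}
In \cite{CK} the estimators are divided by $r_nw_n$, and $p_n/(r_nw_n)$ tends to the cluster index $\nu^*(H)$. Suppose that $H$ is an indicator, $\nu^*(H)>0$, $nw_n\to\infty$ and \eqref{eq:M} holds. By Theorem~\ref{thm:rare} and Lemma~\ref{lem:finite}, the $L^2$ distance between the normalized estimators is at least
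\[
(1+o(1))\,\nu^*(H)\sqrt{\frac{r_n}{6n}}\;.
\]
This bound does not involve the threshold.
\end{remark}

\subsection{Events of fixed probability}
\begin{theorem}\label{thm:fixed}
Let $0\le H_n\le1$ and $p_n\to p\in(0,1/2]$. Then
\[
\limsup_{n\to\infty}\ssl\le v(p)\;.
\]
For every real valued $\bX$ with a continuous marginal law, the bound is attained by the indicator that the block maximum exceeds its $(1-p)$-quantile.
\end{theorem}

Theorem~\ref{thm:fixed} rests on an exact inequality. It applies in particular to every $[0,1]$-valued functional of blocks of i.i.d.\ data.

\begin{theorem}\label{thm:finite}
Let $r\ge2$. Let $\eta$ be any stationary, $(r-1)$-dependent, $[0,1]$-valued sequence with mean $p\in(0,1/2]$, and let $\eta^*$ be as in Example~\ref{ex:max}. For every integer $n\ge8r$,
\begin{equation}\label{eq:finite}
\var\left(\sum_{t=0}^{n-1}\eta_t\right)\le\var\left(\sum_{t=0}^{n-1}\eta^*_t\right)\;.
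\end{equation}
Equality holds if and only if $\eta$ has the law of $\eta^*$, or $p=1/2$ and $1-\eta$ has the law of $\eta^*$.
\end{theorem}
\begin{proof}
Replace $\eta_t$ by $\ind\{U_t\le\eta_t\}$, where the $U_t$ are i.i.d.\ uniform on $(0,1)$ and independent of $\eta$. This preserves the assumptions and adds $n\esp[\eta_0(1-\eta_0)]$ to the left side of \eqref{eq:finite}. It therefore suffices to treat $0$--$1$ sequences. This is done in Propositions~\ref{prop:sum} and \ref{prop:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Pass to a subsequence along which the upper limit is attained and the law of $\eta_0$ converges. Fix $M\ge2$ and take the sequence $\zeta$ of Lemma~\ref{lem:limit}. Apply Theorem~\ref{thm:finite} to $\zeta$, with $M$ in place of $r$, and let the number of summands tend to infinity. This gives
\[
\limsup_{n\to\infty}\ssl\le\frac1M\sum_{|j|<M}(q^{1+|j|/M}-q^2)\;.
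\]
The right side tends to $v(p)$ as $M\to\infty$. Attainment is Lemma~\ref{lem:attain}.
\end{proof}

\begin{remark}
For indicators, $\sd=pq+2\gamma(r)+o(1)$. Moreover, $|\gamma(r)|\le s_j+\alpha_j$ for each $j\ge1$, by \eqref{eq:cov} and \eqref{eq:triangle}. Hence $\gamma(r)\to0$ as soon as $s_{j_n}\to0$ for some $j_n\to\infty$. Whenever $\gamma(r)\to0$,
\[
\limsup_{n\to\infty}\frac{\ssl}{\sd}\le2\left(\frac1{\log(1/q)}-\frac qp\right)\;.
\]
For $p=1/2$ the right side is $2/\log2-2=0.885\ldots$, whatever the event.
\end{remark}

\subsection{Real valued functionals}
Block sums show that an unbounded functional may gain nothing from sliding, even when nothing is rare. The limit laws for which this can happen are exactly those of sums.

\begin{theorem}\label{thm:real}
Assume that, for some $\delta>0$,
\begin{equation}\label{eq:moment}
\sup_n\esp[|\eta_0|^{2+\delta}]<\infty\;,\qquad \sum_j\alpha_j^{\delta/(2+\delta)}<\infty\;.
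\end{equation}
Let the law of $\eta_0$ converge to a law $\mu$ with variance $\sigma^2$. Then $\limsup_n\ssl\le\sigma^2$, and the inequality is strict unless $\mu$ is infinitely divisible. For every infinitely divisible $\mu$ with a finite moment of order $2+\delta$, equality is attained for some $\bX$ and $H_n$.
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{prop:id}. For the second, take $\bX$ i.i.d.\ uniform and $H_n(x_1,\ldots,x_r)=\sum_{i=1}^r\phi_n(x_i)$, where the law of $\phi_n(X_0)$ is the $r$th convolution root of $\mu$. Then $\gamma(h)=\sigma^2(1-|h|/r)_+$ and $\ssl=\sigma^2$.
\end{proof}

\section{Proofs I - Finite range of dependence}\label{sec:I}
In this section $\eta$ is a stationary, $(r-1)$-dependent $0$--$1$ sequence with $0<p\le q$. Put
\[
k_h=\pr(\eta_h=0\mid\eta_0=0)=1-s_h/q\;.
\]
Then $k_0=1$, $k_h=q$ for $h\ge r$, and $\gamma(h)=qk_h-q^2$.

\subsection{Two shifts}
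Let $a,b\ge1$ and $a+b\ge r$. Define
\begin{equation}\label{eq:y}
y_{2j}=\eta_{j(a+b)}\;,\qquad y_{2j+1}=\eta_{j(a+b)+a}\;.
\end{equation}
The sequence $y$ is $1$-dependent, and its law is invariant under the shift by two. For a word $w$, let $[w]_i$ be the probability that $y_iy_{i+1}\cdots$ begins with $w$. A star stands for an unspecified symbol. Let
\[
e_i=\ind\{y_i\ne y_{i+1}\}\;,\qquad E_i=\{e_ie_{i+1}e_{i+2}e_{i+3}=1110\}\;,
\]
where, here and below, juxtaposed $0$--$1$ variables are read as a word.

\begin{lemma}\label{lem:two}
Let $D=q^3-q^2k_ak_b$. Then
\[
D\ge(q-p)[010]_0\qquad\text{and}\qquad 2D\ge\pr(E_0)+\pr(E_1)\;.
\]
In particular, $k_ak_b\le q$.
\end{lemma}
\begin{proof}
Since $s_{a+b}=pq$, \eqref{eq:Delta} gives $[010]_i+[101]_i=s_a+s_b-pq$ for every $i$. Therefore
\[
D=q^3-(q-s_a)(q-s_b)=q\big([010]_i+[101]_i\big)-s_as_b\;.
\]
By $1$-dependence,
\begin{align*}
s_as_b&=[01{*}01]_i=[01001]_i+[01101]_i\;,\\
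p[010]_i&=[010{*}1]_i=[01001]_i+[01011]_i\;,\\
q[101]_i&=[0{*}101]_i=[01101]_i+[00101]_i\;.
\end{align*}
It follows that
\begin{equation}\label{eq:D1}
D=(q-p)[010]_i+[01011]_i+[00101]_i\;.
\end{equation}
This proves the first bound. The same computation with the words $10{*}10$, $1{*}010$ and $101{*}0$ gives
\begin{equation}\label{eq:D2}
D=(q-p)[010]_i+[11010]_i+[10100]_i\;.
\end{equation}
The words $01011$ and $10100$ make up $E_i$. The words $00101$ and $11010$ make up $E_i'=\{e_ie_{i+1}e_{i+2}e_{i+3}=0111\}$. Adding \eqref{eq:D1} and \eqref{eq:D2} for $i=0,1$, we get
\[
4D\ge\pr(E_0)+\pr(E_1)+\pr(E_0')+\pr(E_1')\;.
\]
By invariance under the shift by two, both $\pr(E_0)+\pr(E_1)$ and $\pr(E_0')+\pr(E_1')$ are equal to
\[
\sum_{i=0}^1\big\{\pr(e_ie_{i+1}e_{i+2}=111)-\pr(e_ie_{i+1}e_{i+2}e_{i+3}=1111)\big\}\;.
\]
This proves the second bound.
\end{proof}

\subsection{Three shifts}
The inequality $k_ak_b\le k_{a+b}$ can fail, but only because of two words of length six. The defect $D$ of Lemma~\ref{lem:two} is large enough to compensate for them.

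\begin{proposition}\label{prop:three}
If $a,b,c\ge0$ are integers with $a+b+c\ge r$, then $k_ak_bk_c\le q$.
\end{proposition}
\begin{proof}
If two of the integers vanish, the claim is trivial. If exactly one vanishes, it is Lemma~\ref{lem:two}. So let $a,b,c\ge1$ and $L=a+b+c$. Define the $2$-dependent sequence
\[
z_{3j}=\eta_{jL}\;,\qquad z_{3j+1}=\eta_{jL+a}\;,\qquad z_{3j+2}=\eta_{jL+a+b}\;.
\]
Write $\langle w\rangle$ for the probability that $z_0z_1\cdots$ begins with $w$, and let
\[
W_j=\big\{z_{3j}\cdots z_{3j+5}\in\{011001,\,100110\}\big\}\;.
\]

\emph{Step 1.} The pairs $(z_0,z_1)$ and $(z_4,z_5)$ are independent, so $s_as_b=\langle01{*}{*}01\rangle$. Either $z_2=0$, or $z_3=1$, or $z_2z_3=10$. Hence
\[
s_as_b\le\langle010{*}{*}1\rangle+\langle0{*}{*}101\rangle+\langle011001\rangle
=p\langle010\rangle+q\langle101\rangle+\langle011001\rangle\;.
\]
Starting from $10{*}{*}10$, we get in the same way
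\[
s_as_b\le q\langle101\rangle+p\langle010\rangle+\langle100110\rangle\;.
\]
Average the two bounds and use $p\le q$ and \eqref{eq:Delta}. We obtain $s_as_b\le q(s_a+s_b-s_{a+b})+\pr(W_0)/2$, that is,
\begin{equation}\label{eq:step1}
q^2k_ak_b\le q^2k_{a+b}+\tfrac12\pr(W_0)\;.
\end{equation}

\emph{Step 2.} Apply Lemma~\ref{lem:two} to the gaps $a+b$ and $c$. Thus $y_{2j}=z_{3j}$, $y_{2j+1}=z_{3j+2}$ and $D=q^3-q^2k_{a+b}k_c$. On $W_0$ we have $e_0=e_1=e_2=1$.

Suppose that, in addition, $e_3=e_4=e_5=1$. Then $z_8z_9=y_5y_6$ equals $10$ for the first word in $W_0$, and $01$ for the second. The pair $(z_8,z_9)$ is independent of $(z_0,\ldots,z_5)$, so
\[
\pr(W_0\cap\{e_3=e_4=e_5=1\})\le s_c\,\pr(W_0)\;.
\]
On the rest of $W_0$, one of $E_0,E_1,E_2$ occurs. By stationarity, $\pr(W_0\cap E_2)=\pr(W_{-1}\cap E_0)$. The events $W_{-1}$ and $W_0$ are disjoint, since $z_0z_1z_2\in\{001,110\}$ on the first and $z_0z_1z_2\in\{011,100\}$ on the second. As $k_c\le1-s_c$, we conclude that
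\begin{align*}
k_c\,\pr(W_0)&\le\pr(W_0\cap E_0)+\pr(E_1)+\pr(W_{-1}\cap E_0)\\
&\le\pr(E_0)+\pr(E_1)\le2D\;.
\end{align*}
Multiplying \eqref{eq:step1} by $k_c$ now gives $q^2k_ak_bk_c\le q^2k_{a+b}k_c+D=q^3$.
\end{proof}

\subsection{From products to sums}
An individual $k_h$ may exceed $q^{h/r}$, so the covariances cannot be compared lag by lag. We compare partial sums instead.

\begin{lemma}\label{lem:partial}
Let $\psi_0,\ldots,\psi_r$ be real numbers with $\psi_0=0$. Assume that $\psi_a+\psi_b+\psi_c\ge0$ whenever $a,b,c\ge0$ and $a+b+c=r$. Let $T(a)=\sum_{h=0}^a\psi_h$ and $S=T(r)$. Then $S\ge0$, and $T(a)\ge-3S/4$ for $0\le a<r$.
\end{lemma}
\begin{proof}
We have $\psi_h+\psi_{r-h}\ge0$, and hence $S\ge0$. Put $V(a)=S+T(a)$. For $1\le a<r$,
\[
T(r-a)=S-\sum_{h=r-a+1}^r\psi_h\le S+\sum_{h=0}^{a-1}\psi_h=V(a-1)\;.
\]
Summing $\psi_a+\psi_b+\psi_{r-a-b}\ge0$ over $0\le b\le r-a$ gives
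\[
0\le(r-a+1)\psi_a+2T(r-a)\le(r-a+1)V(a)-(r-a-1)V(a-1)\;.
\]
Since $V(0)=S$, induction yields
\[
V(a)\ge\frac{(r-a)(r-a-1)}{r(r-1)}\,S\;.
\]
For $a\le(r-1)/2$ the right side is at least $S/4$, as required. For $(r-1)/2<a<r$ we have $T(a)-T(r-1-a)=\sum_{h=r-a}^a\psi_h\ge0$, by pairing $h$ with $r-h$. This reduces the claim to the previous case.
\end{proof}

\begin{proposition}\label{prop:sum}
For $n\ge8r$, inequality \eqref{eq:finite} holds. Equality implies that $k_h=q^{h/r}$ for $0\le h\le r$.
\end{proposition}
\begin{proof}
The right side of \eqref{eq:finite} minus the left side equals $2nq\Sigma$, where
\[
\Sigma=\sum_{h=0}^r(1-h/n)(q^{h/r}-k_h)\;.
\]
Let $\bar k_h=\max_{j\ge h}k_j$. This sequence is nonincreasing, with $\bar k_0=1$ and $\bar k_r=q$. By Proposition~\ref{prop:three}, $\bar k_a\bar k_b\bar k_c\le q$ whenever $a+b+c=r$. So Lemma~\ref{lem:partial} applies to $\psi_h=\log(q^{h/r}/\bar k_h)$. Define
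\[
\omega_h=(1-h/n)\int_0^1q^{xh/r}\,\bar k_h^{\,1-x}\,dx\;.
\]
Then $\omega_h\psi_h=(1-h/n)(q^{h/r}-\bar k_h)$. The weights $\omega_h$ are strictly decreasing, $\omega_0=1$, and $\omega_r=q(1-r/n)\ge7/16$. Summation by parts gives
\begin{align*}
\Sigma\ge\sum_{h=0}^r\omega_h\psi_h&=\omega_rS+\sum_{h=0}^{r-1}(\omega_h-\omega_{h+1})T(h)\\
&\ge\Big\{\omega_r-\frac34(1-\omega_r)\Big\}S\ge\frac S{64}\ge0\;.
\end{align*}
If $\Sigma=0$, then $k_h=\bar k_h$ for all $h\le r$ and $S=0$. Then all $T(h)$ are nonnegative, and the display forces them to vanish. Hence $\psi\equiv0$.
\end{proof}

\subsection{The case of equality}
\begin{proposition}\label{prop:unique}
Suppose that $k_h=q^{h/r}$ for $0\le h\le r$. Then $\eta$ has the law of $\eta^*$, or $p=1/2$ and $1-\eta$ has the law of $\eta^*$.
\end{proposition}
\begin{proof}
Take $a=1$ and $b=r-1$ in Lemma~\ref{lem:two}, so that $D=0$. If $q>p$, then $[010]_0=0$.

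Let $q=p$. All the events $E_i$ are null. An infinite run of switches is also null, because the $y_{2j}$ are i.i.d.\ and nondegenerate. Hence $y$ almost surely has no three consecutive switches. Both completions of $010{*}101$ contain $0101$, so
\[
[010]_0[101]_0=[010{*}101]_0=0\;.
\]
Replacing $\eta$ by $1-\eta$ does not change $k_h$ when $p=q$. We may thus assume $[010]_0=0$ in this case too.

We have shown that $\eta_t=\eta_{t+r}=0$ implies $\eta_{t+1}=0$ almost surely. If $\eta_{jr}=0$ for $0\le j\le r$, then induction on $i$ gives $\eta_{jr+i}=0$ for $0\le j\le r-i$. In particular, $\eta_0=\cdots=\eta_r=0$. The event $\{\eta_{jr}=0,\ 2\le j\le r\}$ has positive probability and is independent of $(\eta_0,\ldots,\eta_r)$. Therefore, for $h=r$,
\begin{equation}\label{eq:fill}
\eta_0=\eta_h=0\quad\text{implies}\quad\eta_0=\eta_1=\cdots=\eta_h=0\quad\text{almost surely.}
\end{equation}
Let $0<h<r$. If $\eta_0=\eta_h=\eta_{h+r}=0$, the case just proved gives first $\eta_r=0$ and then $\eta_0=\cdots=\eta_r=0$. Since $\eta_{h+r}$ is independent of $(\eta_0,\ldots,\eta_h)$, \eqref{eq:fill} holds for all $h\le r$.

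Consequently $Q(h)=\pr(\eta_0=\cdots=\eta_h=0)$ equals $qk_h$ for $h\le r$, and $Q(h+r)=qQ(h)$ for all $h\ge0$. So $Q(h)=q^{1+h/r}$ for all $h$. This determines $\pr(\eta_t=0,\ t\in I)$ for every finite $I\subset\Z$: gaps shorter than $r$ can be filled by \eqref{eq:fill}, and the resulting intervals are independent. The same computation applies to $\eta^*$, so the laws agree.
\end{proof}

\section{Proofs II - Limits of sliding blocks}\label{sec:II}
\subsection{Reduction to finite range}
\begin{lemma}\label{lem:limit}
Assume that $0\le H_n\le1$ or that \eqref{eq:moment} holds. Let the law of $\eta_0$ converge to $\mu$. For each $M\ge2$ there is a stationary, $(M-1)$-dependent sequence $\zeta$ with marginal law $\mu$ such that
\[
\limsup_{n\to\infty}\ssl\le\frac1M\sum_{|j|<M}\cov(\zeta_0,\zeta_j)\;.
\]
\end{lemma}
\begin{proof}
Let $d=\lceil(r+\sqrt r)/M\rceil$. Lemma~\ref{lem:spectral}, applied to $\eta$ with $d$ in place of $r$, gives
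\[
\ssl\le\frac dr\sum_{j\in\Z}\gamma(jd)\;.
\]
Choose a subsequence along which the upper limit is attained and $\{\eta_{jd},j\in\Z\}$ converges in law in $\R^\Z$. The limit $\zeta$ is stationary. It is $(M-1)$-dependent because $Md-r\to\infty$.

By uniform integrability, $\gamma(jd)\to\cov(\zeta_0,\zeta_j)$ for each $j$. In the bounded case, $\sum_{j\ge M}|\gamma(jd)|\to0$ by \eqref{eq:cov}. Under \eqref{eq:moment} the same follows from Davydov's inequality $|\gamma(r+j)|\le8\alpha_j^{\delta/(2+\delta)}\|\eta_0\|_{2+\delta}^2$. Finally, $d/r\to1/M$.
\end{proof}

The next lemma uses the classical blocking argument for maxima; cf.\ \cite{Lead,RSF}.

\begin{lemma}\label{lem:attain}
Let $\bX$ be real valued and let $u_n$ satisfy $\pr(\max_{1\le i\le r}X_i\le u_n)=q\in(0,1)$. If $\eta_0=\ind\{\max_{1\le i\le r}X_i>u_n\}$, then $\ssl\to v(p)$.
\end{lemma}
\begin{proof}
Let $F_j=\pr(\max_{1\le i\le j}X_i\le u_n)$. By stationarity, $F_j-F_{j+1}$ is nonincreasing in $j$. Hence $0\le F_j-F_{j+i}\le i/j$. Removing the last $i$ of the first $a$ observations gives
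\[
|F_{a+b}-F_aF_b|\le\alpha_i+\frac{2i}{a-i}\;,\qquad 1\le i<a\;.
\]
So every pointwise subsequential limit of $x\mapsto F_{\lfloor xr\rfloor}$ on $(0,\infty)$ is monotone, multiplicative and equal to $q$ at $1$. By Helly's theorem, $F_{\lfloor xr\rfloor}\to q^x$. For $0\le h\le r$ we have $\gamma(h)=F_{r+h}-q^2$, while $\sum_{h>r}|\gamma(h)|$ is bounded. Dominated convergence finishes the proof.
\end{proof}

\subsection{Sequences with zero long-run variance}
The following representation is classical; see \cite{Leo,Jan}. We include the proof because we need both formulas.

\begin{lemma}\label{lem:cob}
Let $\{Y_j\}$ be a stationary, centered, square integrable sequence with a finite range of dependence and long-run variance zero. Then $Y_j=Z_{j+1}-Z_j$, where $Z_j$ is the $j$th shift of
\begin{equation}\label{eq:cob}
Z_0=-\lim_{J\to\infty}\frac1J\sum_{j=1}^J\sum_{i=0}^{j-1}Y_i=\lim_{J\to\infty}\frac1J\sum_{j=1}^J\sum_{i=-j}^{-1}Y_i\qquad\text{in }L^2\;.
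\end{equation}
\end{lemma}
\begin{proof}
The partial sums of $Y$ are bounded in $L^2$. Let $Z_0$ be a weak limit point of $V_J=-J^{-1}\sum_{j=1}^J\sum_{i=0}^{j-1}Y_i$. The shift of $V_J$ minus $V_J$ equals $Y_0-J^{-1}\sum_{j=1}^JY_j$, which tends to $Y_0$. Thus $Z_1-Z_0=Y_0$. The two expressions in \eqref{eq:cob} are then the limits of $Z_0-J^{-1}\sum_{j=1}^JZ_{\pm j}$. Since $Z_0$ is centered and $Y$ is ergodic, the mean ergodic theorem applies.
\end{proof}

\subsection{Equivalence forces rarity}
The difficulty here is that adjacent disjoint blocks might be negatively correlated, which would make $\sd$ smaller than $pq$. We exclude this by using that $\eta$ is integer valued.

\begin{proposition}\label{prop:rarity}
Let $H_n=\ind_{A_n}$ and $p_n\to p\in(0,1/2]$. Then $\liminf_nG>0$.
\end{proposition}
\begin{proof}
Otherwise there is a subsequence along which $G\to0$ and $\gamma(r)$ tends to some $\kappa$. We show that $\kappa=0$. Then $\sd\to pq>v(p)$, which contradicts Theorem~\ref{thm:fixed}.

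Fix $M\ge2$ and let $d=\lfloor r/M\rfloor$. Along a further subsequence, the array $\{\eta_{id+jr},(i,j)\in\Z^2\}$ converges in law to a stationary $0$--$1$ array $\{\zeta_{i,j}\}$. For $1\le k<M$ put
\[
Y_j^{(k)}=\zeta_{k,j}-\zeta_{0,j}\;,\qquad j\in\Z\;.
\]
Since $2r-kd\ge r+d$ and $d\to\infty$, this sequence is $1$-dependent. For the same reason, by \eqref{eq:cov}, its long-run variance is $\lim2\Gamma(kd)$. This limit is zero by Lemma~\ref{lem:spectral}.

Let $Z^{(k)}$ be given by Lemma~\ref{lem:cob}. By \eqref{eq:cob}, $Z_0^{(k)}$ is a function of $\{Y_j^{(k)},j\le-1\}$ and $Z_1^{(k)}$ is a function of $\{Y_j^{(k)},j\ge1\}$. So these two variables are i.i.d.\ and centered, and their difference lies in $\{-1,0,1\}$. Any two distinct points in the support of their law are therefore at distance one. Hence, for some $\theta_k\in[0,1)$,
\[
Z_0^{(k)}\in\{\theta_k-1,\theta_k\}\quad\text{a.s.},\qquad \var(Z_0^{(k)})=\theta_k(1-\theta_k)\;.
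\]
Now $Y_j^{(k)}=\sum_{i=0}^{k-1}(\zeta_{i+1,j}-\zeta_{i,j})$ and \eqref{eq:cob} is linear. Thus $Z_0^{(k)}$ is a sum of $k$ variables, each with the law of $Z_0^{(1)}$. It follows that $\theta_k\equiv k\theta_1\pmod1$.

By Dirichlet's approximation theorem, there is $1\le k<M$ such that $k\theta_1$ is within $1/M$ of an integer. For this $k$,
\[
\lim s_{kd}=\tfrac12\var(Y_0^{(k)})=\theta_k(1-\theta_k)\le1/M\;.
\]
By \eqref{eq:cov} and \eqref{eq:triangle}, $|\gamma(r)|\le s_{kd}+\alpha_{kd}$. So $|\kappa|\le1/M$ for every $M$.
\end{proof}

\subsection{Infinite divisibility}
\begin{proposition}\label{prop:id}
Under the assumptions of Theorem~\ref{thm:real}, $\limsup_n\ssl\le\sigma^2$. If equality holds, then $\mu$ is infinitely divisible.
\end{proposition}
\begin{proof}
Fix $M\ge2$ and take $\zeta$ from Lemma~\ref{lem:limit}. Let $G_\zeta$ be the gain of $\zeta$ for the block size $M$. The bound in Lemma~\ref{lem:limit} equals $\sigma^2-G_\zeta\le\sigma^2$.

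In the case of equality, $G_\zeta=0$. By Lemma~\ref{lem:spectral}, for each $t$ the sequence $\{\zeta_{t+jM+1}-\zeta_{t+jM},j\in\Z\}$ has long-run variance zero. Lemma~\ref{lem:cob} gives a stationary sequence $\{Z_t\}$ with
\[
\zeta_{t+1}-\zeta_t=Z_{t+M}-Z_t\;.
\]
By \eqref{eq:cob}, $Z_t$ is a function of $\{\zeta_j,j\ge t\}$, and also a function of $\{\zeta_j,j\le t-M+1\}$. Hence $\{Z_j,j<t\}$ is a function of $\{\zeta_j,j\le t-M\}$ and is independent of $Z_t$. So the $Z_t$ are i.i.d.

The variable $\zeta_t-(Z_t+\cdots+Z_{t+M-1})$ does not depend on $t$. It is a function of $\{\zeta_j,j\ge t\}$ for every $t$, and is therefore constant. Thus $\mu$ is an $M$-fold convolution power for every $M$.
\end{proof}

\section{Proofs III - Rare events}\label{sec:III}
In this section $H_n=\ind_{A_n}$, $0<p=p_n\to0$, and \eqref{eq:M} holds. Statement (ii) of Theorem~\ref{thm:equiv} then reads
\begin{equation}\label{eq:linear}
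s_h=ph/r+o(p)\qquad\text{uniformly in }0\le h\le r\;.
\end{equation}
By \eqref{eq:Delta}, it implies
\begin{equation}\label{eq:nodouble}
\pi_r=o(p)\;,\qquad \max_{a,b\ge0,\ a+b\le r}\Delta(a,b)=o(p)\;.
\end{equation}
All $o(\cdot)$ terms below are uniform in the lags.

\subsection{Linear growth of the switching probability}
\begin{proposition}\label{prop:linear}
We have $G=o(p)$ if and only if \eqref{eq:linear} holds.
\end{proposition}
\begin{proof}
Assume \eqref{eq:linear}. By \eqref{eq:nodouble} and Lemma~\ref{lem:gain}, $\Gamma(h)=o(p)$ for $\ell\le h\le r-\ell$. Using $\Gamma\le2G$ for the other lags, we get $G\le o(p)+4\ell G/r$. So $G=o(p)$.

Conversely, let $G=o(p)$. By Lemmas~\ref{lem:spectral} and \ref{lem:gain},
\begin{equation}\label{eq:small}
\Delta(h,r-h)+\pi_r\le2G+p^2+4\ab(\ell)=o(p)\;,\qquad \ell\le h\le r-\ell\;.
\end{equation}
Also, $\pi_h\le p^2+\alpha_\ell=o(p)$ for $h\ge r+\ell$.

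Let $a,b\ge\ell$ and $a+b\le r-\ell$. Suppose that $\eta$ reads $010$ at the times $(0,a,a+b)$. Then it reads $010$ at $(0,a,r)$, or it reads $010$ at $(a+b,r,a+b+r)$, or $\eta_a=\eta_{a+b+r}=1$. Suppose that it reads $101$ at $(0,a,a+b)$. Then it reads $010$ at $(a,a+b,a+r)$, or $\eta_0=\eta_{a+r}=1$. Hence
\begin{equation}\label{eq:add}
\Delta(a,b)\le\Delta(a,r-a)+\Delta(r-a-b,a+b)+\Delta(b,r-b)+\pi_{r+a}+\pi_{r+b}=o(p)\;.
\end{equation}

Fix $M\ge2$ and let $d=\lfloor(r-\ell)/M\rfloor$. For $\ell\le a\le d$, \eqref{eq:Delta} and \eqref{eq:add} give
\[
Ms_a=s_{Ma}+o(p)\le p+o(p)\;.
\]
For large $n$, each $h\in[\ell,r]$ is a sum of $\lceil h/d\rceil$ nearly equal integers from $[\ell,d]$. By \eqref{eq:triangle},
\[
s_h\le p(h/r+1/M)+o(p)\;.
\]
For $h<\ell$ we have $s_h\le s_{h+\ell}+s_\ell\le2p/M+o(p)$. Since $M$ is arbitrary, $s_h\le ph/r+o(p)$ for all $0\le h\le r$. Finally, $s_r=p-o(p)$ by \eqref{eq:small}, so $s_h\ge s_r-s_{r-h}\ge ph/r-o(p)$.
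\end{proof}

\subsection{Adjacent blocks}
Adjacent blocks cannot be treated as independent at the order $p^2$. Indeed, the boundary clusters of \cite{CK} may make $\pi_r$ much larger than $p^2$. A one-sided bound does hold, and it is all that we need.

\begin{lemma}\label{lem:decouple}
Let $\varepsilon=4ps_\ell+3\alpha_\ell$. Then $\gamma(r)\ge-\varepsilon$, and $\Delta(h,r-h)\ge s_hs_{r-h}-\varepsilon$ for $0<h<r$.
\end{lemma}
\begin{proof}
Let $U$ prescribe at most two values of $\eta$ at times $\le t$, and let $V$ prescribe at most two values at times $\ge t+r$. Assume that both events have probability at most $p$. Let $U'$ be $U$ shifted by $-\ell$, and let $V'$ be $V$ shifted by $\ell$. Then $\pr(U'\setminus U)\le2s_\ell$ and $\pr(V'\setminus V)\le2s_\ell$. Moreover,
\[
U'\cap V'\subset(U\cap V)\cup\big((U'\setminus U)\cap V'\big)\cup\big(U'\cap(V'\setminus V)\big)\;.
\]
In each of these intersections except $U\cap V$, the two events involve values of $\eta$ at distance at least $r+\ell$. Mixing gives
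\[
\pr(U\cap V)\ge\pr(U)\pr(V)-\varepsilon\;.
\]
The choice $U=\{\eta_0=1\}$, $V=\{\eta_r=1\}$ proves the first claim.

For the second, take $U=\{\eta_0=0,\eta_h=1\}$ and $V=\{\eta_{r+h}=0,\eta_{2r}=1\}$. On $U\cap V$, depending on the value of $\eta_r$, the sequence reads $010$ at $(0,h,r)$ or $101$ at $(r,r+h,2r)$. By stationarity, $\pr(U\cap V)\le\Delta(h,r-h)$.
\end{proof}

\subsection{Representation as an exceedance}
\begin{proposition}\label{prop:suff}
Statement {\rm(iii)} of Theorem~\ref{thm:equiv} implies \eqref{eq:linear}.
\end{proposition}
\begin{proof}
Let $R=r-d_n+1$ and
\[
f(j)=\pr\Big(\max_{0\le t<j}g_n(\bX_{t+1,t+d_n})>1\Big)\;,\qquad f(0)=0\;.
\]
By stationarity, $f$ has nonincreasing increments. By (iii), $f(R)=p+o(p)$ and $s_h=f(R+h)-f(R)+o(p)$ for $0\le h\le R$. Mixing, applied to two blocks at lag $r+\ell$, gives
\[
f(R+r+\ell)\ge2f(R)-f(R)^2-\alpha_\ell=2p-o(p)\;.
\]
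By concavity, for $0\le h\le R$,
\[
\frac h{r+\ell}\{f(R+r+\ell)-f(R)\}\le f(R+h)-f(R)\le\frac hRf(R)\;.
\]
This proves \eqref{eq:linear} for $h\le R$. For $R<h\le r$, use $|s_h-s_R|\le s_{h-R}=o(p)$.
\end{proof}

\begin{proposition}\label{prop:local}
If $\bX$ is a Markov chain, then \eqref{eq:linear} implies statement {\rm(iii)} of Theorem~\ref{thm:equiv}.
\end{proposition}
\begin{proof}
Fix $M\ge3$ and let $d=\lfloor r/M\rfloor$. Define
\[
U=\{\eta_{-r}=0,\ \eta_{d-r}=1\}\;,\qquad V_t=\{\eta_t=1,\ \eta_{t+d}=0\}\;.
\]
The event $U$ records a switch as $\bX_{1,d}$ enters the sliding block, and $V_0$ records a switch as it leaves.

\emph{Step 1: localization.} On $U\setminus V_0$, either $\eta$ reads $010$ at $(-r,d-r,0)$, or $\eta_{d-r}=\eta_d=1$. Since $\pr(U)=\pr(V_0)$, \eqref{eq:nodouble} gives $\pr(U\triangle V_0)=o(p)$.

We have $U\in\sigma(X_j,j\le d)$ and $V_0\in\sigma(X_j,j\ge1)$. By the Markov property, these events are conditionally independent given $\bX_{1,d}$. Let $\phi=\pr(V_0\mid\bX_{1,d})$, $\phi'=\pr(U\mid\bX_{1,d})$ and $B_0=\{\phi>1/2\}$. Then
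\[
\pr(V_0\triangle B_0)=\esp[\min(\phi,1-\phi)]\le\esp[\phi(1-\phi')+(1-\phi)\phi']=\pr(U\triangle V_0)=o(p)\;.
\]
Let $B_t$ be the shift of $B_0$ by $t$. It depends only on $\bX_{t+1,t+d}$.

\emph{Step 2: the statistic.} Taking the union of all the $B_t$ would accumulate too many errors, so we count them instead. Define $g$ on $\mathsf E^{3d}$ by
\[
g(\bX_{j+1,j+3d})=\frac2d\sum_{t=j}^{j+2d}\ind_{B_t}\;,
\]
and let $A'=\{\max_{0\le j\le r-3d}g(\bX_{j+1,j+3d})>1\}$. For $0\le t\le r-d$,
\[
\pr(B_t,\ \eta_0=0)\le\pr(B_t\triangle V_t)+\Delta(t,d)=o(p)\;.
\]
On $A'$, more than $d/2$ of these events $B_t$ occur. As $r/d$ is bounded, Markov's inequality gives
\begin{equation}\label{eq:false}
\pr(A',\ \eta_0=0)=o(p)\;.
\end{equation}

\emph{Step 3: the statistic detects the event.} Let $1\le i\le M-2$ and $(i-1)d\le t<id$. On $V_{id}\setminus(V_t\cup V_{t+d})$, depending on the value of $\eta_{t+d}$, the sequence reads $010$ at $(t,id,t+d)$ or $101$ at $(t+d,(i+1)d,t+2d)$. By \eqref{eq:nodouble} and Step 1,
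\[
\pr\big(V_{id}\setminus(B_t\cup B_{t+d})\big)=o(p)\;.
\]
The $d$ pairs $\{t,t+d\}$ are disjoint and lie in $[j,j+2d]$, where $j=(i-1)d\le r-3d$. Outside $A'$, neither $B_t$ nor $B_{t+d}$ occurs for at least $d/2$ of these pairs. Markov's inequality gives $\pr(V_{id}\setminus A')=o(p)$.

The union of the events $V_{id}$, $1\le i\le M-2$, contains $\{\eta_d=1,\eta_{(M-1)d}=0\}$. Hence
\[
\pr(A')\ge s_{(M-2)d}-o(p)=p(1-2/M)-o(p)\;.
\]
Together with \eqref{eq:false}, this yields
\[
\pr(\{\eta_0=1\}\triangle A')=p-\pr(A')+2\pr(A',\ \eta_0=0)\le2p/M+o(p)\;.
\]
This holds for every fixed $M$. Letting $M=M_n\to\infty$ slowly enough, we obtain (iii) with $d_n=3\lfloor r_n/M_n\rfloor$.
\end{proof}

\end{document}
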